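\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{\textbf{Efficient estimation of weak two-dimensional chirp signals: linear time and the optimal size of the grid search}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a two-dimensional (2-D) chirp of fixed amplitude on an $N\times N$ image, the row--column estimators of Grover, Kundu and Mitra attain the Cram\'er--Rao bound after a search over about $N^3$ grid points. We attain the same bound with $O(N^2)$ operations in total. We allow several components, a product term in the phase, errors with only two moments and amplitudes that tend to zero. In terms of the signal energy $E$, we show that the row--column estimators can be efficient only if $E\gg N$. The proposed estimators are efficient in almost linear time for $E\ge N^{0.92}$, and with a larger search whenever $E\gg\log N$. For $E=N^\nu$ we find the exact exponent of the number of evaluations needed by an adaptive search that acts on the significant values of arbitrary quadratic criteria. It is $6-4\nu$ for $0<\nu\le1/2$ and $5-4\nu$ for $1/2<\nu\le1$, and the proposed search attains it.
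\end{abstract}

\section{Introduction}

We study the 2-D chirp model
\begin{equation}\label{model}
\begin{split}
y(m,n)&=\rho\sum_{k=1}^p\{A_k^0\cos\phi_{\xi_k^0}(m,n)+B_k^0\sin\phi_{\xi_k^0}(m,n)\}+X(m,n),\\
\phi_\xi(m,n)&=\alpha m+\beta m^2+\gamma n+\delta n^2+\mu mn,\qquad 1\le m\le M,\quad 1\le n\le N.
\end{split}
\end{equation}
The vector $\xi=(\alpha,\beta,\gamma,\delta,\mu)$ holds the non-linear parameters of a component, and $X$ is noise. We call the model \emph{separable} when $\mu$ is known to be zero, and then delete that coordinate everywhere. The factor $\rho\in(0,1]$ may depend on $M$ and $N$; the usual setting is $\rho=1$. We put
\[
E=\rho^2MN,\qquad \ell=\log(MN),
\]
and call $E$ the energy. Such models describe textures, interferograms and radar returns. The least squares criterion has very narrow peaks, so most of the work in fitting them lies in locating those peaks.

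At fixed amplitude, the limit law of the least squares estimators (LSEs) is known \cite{LK}, but a direct search in the separable model takes $M^3N^3$ grid points. Lahiri, Kundu and Mitra \cite{LKM13} reach that limit law by refining sufficiently accurate initial values. Grover, Kundu and Mitra \cite{GKM} treat the columns and the rows as 1-D chirps. Their main result is that, in the separable model, these row--column estimators have the limit law of the LSEs with only $M^3+N^3$ grid points. For several components they assume distinct amplitudes, distinct pairs $(\alpha_k^0,\beta_k^0)$ and distinct pairs $(\gamma_k^0,\delta_k^0)$. They also use results of \cite{LKM15} which, as they note, depend on a number-theoretic conjecture.

Shukla et al.\ \cite{SGKM} handle one component with a product term, using about $2N^4$ grid points when $M=N$. Their frequency rate estimators are efficient, but their variance for $\mu$ is $8.5$ times the Cram\'er--Rao bound. Do, Lee and Lozano \cite{DLL} give a linear-time estimator of a single multidimensional polynomial phase which attains the bound at high signal-to-noise ratio. They leave the case of several components open.

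This paper improves the result of \cite{GKM} in three ways.
\begin{enumerate}
\item \emph{Cost and generality.} We estimate all parameters of \eqref{model} efficiently with $O(MN)$ operations, the cost of reading the data (Theorems \ref{thm:multi} and \ref{thm:cost}). Amplitudes may coincide, two error moments suffice, and no conjecture is used.
\item \emph{Weak signals.} The row--column estimators can be efficient only when $E\gg\max(M,N)$ (Theorem \ref{thm:rc}). Ours can be made efficient whenever $E\gg\ell$, at a cost that falls as $E$ grows. Here $a\gg b$ means $a/b\to\infty$.
\item \emph{Optimality.} For square images we determine the exponent of the number of criterion evaluations needed by a quadratic search, a class defined in Section \ref{sec:opt} (Theorem \ref{thm:opt}). The exponent jumps from $4$ to $3$ at $E=N^{1/2}$.
\end{enumerate}
For the separable model with $M=N$ the comparison is as follows.
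\begin{center}
\begin{tabular}{lll}
\toprule
Method & Energy for efficiency & Cost\\
\midrule
Row--column \cite{GKM} & $E\gg N$ is necessary & order $N^3$ grid points\\
Theorem \ref{thm:cost}(a) & $E\gg N\ell^{3/2}$ & $O(N^2)$ operations\\
Theorem \ref{thm:cost}(c) & $E\ge N^{0.92}$ & $O(N^{2+\epsilon})$ expected operations\\
Theorem \ref{thm:multi} & $E\gg N^{1/2}\ell$ & $O(N^3\ell)$ operations\\
Theorem \ref{thm:multi} & $E=N^\nu$, $0<\nu\le1/2$ & $O(N^{6-4\nu}\ell^{13})$ operations\\
\bottomrule
\end{tabular}
\end{center}

Our search averages periodograms over short windows and then lengthens the windows around the best candidates. This idea comes from astronomy; see Brady and Creighton \cite{BC}, Cutler et al.\ \cite{CGK}, Meinshausen et al.\ \cite{MBR} and Kumar and Zackay \cite{KZ}, and Pletsch \cite{Pl} for sliding windows. Those papers design and tune such searches for detection in time series. We add a proof that a bounded list retains every component of a 2-D signal, the resulting efficiency theorem, and a lower bound over arbitrary quadratic forms.

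Section 2 collects assumptions and auxiliary results. Section 3 treats one component and contains the two lower bounds. Section 4 treats several components, and Section 5 concludes. All proofs are in the appendices.

\section{Preliminary Results}

\subsection{Assumptions and Notation}

Limits are taken as $\min(M,N)\to\infty$, with $p$ known and with $p$, $A_k^0$, $B_k^0$ and $\xi_k^0$ fixed. Arithmetic operations and trigonometric evaluations have unit cost. We write $t=(m,n)$, $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm, and $\|x\|$ for the distance from $x/2\pi$ to the nearest integer. Put $c_k=(A_k^0-iB_k^0)/2$, $c_{-k}=\bar c_k$ and $\xi^0_{-k}=-\xi_k^0$. Then
\[
y=s+X,\qquad s=\rho\sum_{1\le|k|\le p}c_ke^{i\phi_{\xi_k^0}}.
\]

\begin{assumption}\label{A1}
The $X(t)$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$.
\end{assumption}

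\begin{assumption}\label{A2}
Every $c_k$ is non-zero. For distinct $j,k\in\{\pm1,\dots,\pm p\}$, some coordinate of $\xi_j^0-\xi_k^0$ is an irrational multiple of $\pi$.
\end{assumption}

Assumption \ref{A2} excludes a null set of non-linear parameters, which is countable when $p=1$. Some exclusion is unavoidable. At $\alpha=\beta=\gamma=\delta=\pi/2$, $\mu=0$, the sine term vanishes identically. Also, the identity $e^{i\pi m^2/2}=\frac{1+i}2+\frac{1-i}2e^{i\pi m}$ writes one chirp as a sum of two others.

Let $\mathcal A=\{\xi:e^{i\phi_\xi}=1\text{ on }\mathbb Z^2\}$. Modulo $2\pi$, this group is generated by $(\pi,\pi,0,0,0)$ and $(0,0,\pi,\pi,0)$. The signal is unchanged if we permute the components, add an element of $\mathcal A$ to $\xi_k$, or reverse the signs of $\xi_k$ and $B_k$. Statements about estimators are understood up to these symmetries.

For a trial component with amplitudes $A_k,B_k$ and parameter $\xi_k$, the normalised error is
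\[
u_k=\Big(\tfrac{A_k}{\rho}-A_k^0,\ \tfrac{B_k}{\rho}-B_k^0,\ (\xi_k-\xi_k^0)\,\mathrm{diag}(M,M^2,N,N^2,MN)\Big),\qquad u=(u_1,\dots,u_p)^\top.
\]
Let $g=(x_1,x_1^2,x_2,x_2^2,x_1x_2)^\top$, where $x_1,x_2$ are independent and uniform on $[0,1]$, and let
\[
\Gamma_k=\frac12\,\Ex\begin{bmatrix}1&0&B_k^0g^\top\\0&1&-A_k^0g^\top\\B_k^0g&-A_k^0g&({A_k^0}^2+{B_k^0}^2)gg^\top\end{bmatrix},\qquad\Gamma=\mathrm{diag}(\Gamma_1,\dots,\Gamma_p).
\]
The Schur complement of the amplitude block is $\frac12({A_k^0}^2+{B_k^0}^2)\mathrm{Cov}(g)$, so $\Gamma$ is positive definite. We call an estimator \emph{efficient} if its normalised error satisfies
\begin{equation}\label{eff}
\sqrt E\,\hat u\xrightarrow{d}\mathcal N(0,\sigma^2\Gamma^{-1}).
\end{equation}
This is the asymptotic Cram\'er--Rao bound for Gaussian errors. In the separable model its blocks for $(\alpha_k,\beta_k)$ and $(\gamma_k,\delta_k)$ both equal the matrix obtained in \cite{GKM}, namely
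\[
2\sigma^2\Sigma_k,\qquad\Sigma_k=\frac{2}{{A_k^0}^2+{B_k^0}^2}\begin{bmatrix}96&-90\\-90&90\end{bmatrix}.
\]

\subsection{Windowed Periodograms}

A \emph{window} is a pair of integers $(H,K)$ with either $K=1$ and $1\le H\le M$, or $H=M$ and $1<K\le N$. Set $w(h)=(1-|h|/H)_+$ if $H<M$, and $w\equiv1$ if $H=M$. Define $w'$ from $K$ and $N$ in the same way. For an array $f$ on the image, put
\begin{equation}\label{Idef}
\begin{split}
\hat f(\xi)&=\frac1{MN}\sum_tf(t)e^{-i\phi_\xi(t)},\\
I_{H,K}(\xi;f)&=\frac1{MNHK}\sum_{t,t'}w(m-m')w'(n-n')f(t)\overline{f(t')}\,e^{-i(\phi_\xi(t)-\phi_\xi(t'))}.
\end{split}
\end{equation}
Thus $I_{M,N}=|\hat f|^2$. We omit the subscripts when the window is clear. If $K=1$, then $I$ does not depend on $\gamma$ or $\delta$, and we call these two coordinates inactive. All other coordinates are \emph{active}. The resolutions of the window are
\[
(R_1,\dots,R_5)=(H,\ HM,\ K,\ KN,\ HN).
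\]

\begin{lemma}\label{lem:basic}
The map $f\mapsto I(\xi;f)^{1/2}$ is a seminorm, and $|\hat f(\xi)|^2\le4I(\xi;f)$. Moreover,
\[
|I(\xi;f)-I(\xi';f)|\le C|f|_\infty^2\max_{j\text{ active}}R_j\|\xi_j-\xi'_j\|.
\]
One value of $I$ can be computed in $O(MN)$ operations.
\end{lemma}

The next lemma is a windowed version of the classical inverse estimate for Weyl sums.

\begin{lemma}\label{lem:inv}
For each $\eta>0$ there is $C$ with the following property. Suppose that $H,N\ge C$, that $K=1$ or $K\ge C$, and that $I_{H,K}(\xi;1)\ge\eta$. Then there is an integer $1\le q\le C$ with $\|q\xi_j\|\le C/R_j$ for every active $j$.
\end{lemma}

\begin{lemma}\label{lem:orth}
Let $S(\xi)=(MN)^{-1}\sum_te^{i\phi_\xi(t)}$, and fix a vector $\zeta$ with a coordinate outside $\pi\mathbb Q$.
\begin{enumerate}
\item[(a)] $\sup_\xi\min\{|S(\xi)|,|S(\xi+\zeta)|\}\to0$. In particular, $S(\zeta)\to0$.
\item[(b)] $(MN)^{-1}\sum_th(m/M,n/N)e^{i\phi_\zeta(t)}\to0$ for every continuous $h$ on $[0,1]^2$.
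\item[(c)] For each $r>0$ there is $\epsilon>0$ such that, for large $M$ and $N$, $|S(\xi)|\ge1-\epsilon$ implies $\max_jR_j|\xi_j-a_j|\le r$ for some $a\in\mathcal A$. Here the $R_j$ belong to the window $(M,N)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:max}
Let Assumption \ref{A1} hold. Let $F_1,\dots,F_J$, $J\ge2$, be linear forms in $X$ ($d=1$), or quadratic forms in $X$ with zero diagonal ($d=2$). If their coefficients are bounded in modulus by the entries of one array $b$, then $\Ex\max_j|F_j|\le C\sigma^d(\log J)^{d/2}|b|$.
\end{lemma}

We also use the following form of Sobolev's inequality. Suppose that a smooth random function on a fixed ball in $\mathbb R^d$, and its derivatives up to order $d+3$, have second moments $O(b^2)$ uniformly on the ball. Then the suprema of the function and of its first two derivatives are $O_P(b)$.

\section{One-Component 2-D Chirp Model}

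\subsection{Proposed Methodology}\label{sec:method}

Choose an integer $2\le\kappa\le\min(M,N)$. The \emph{grid} of a window consists of the points of $[0,2\pi)^5$ whose inactive coordinates are zero and whose $j$th coordinate, if active, is a multiple of $2\pi/2^{\lceil\log_2(\kappa R_j)\rceil}$. Let $[\xi]$ be the grid point obtained by rounding the active coordinates of $\xi$ down, modulo $2\pi$. For fixed $\kappa$, the grid size is of the order of the product $G$ of the active resolutions. In the separable model
\[
G=MH^2\quad(K=1),\qquad G=M^3NK^2\quad(K>1),
\]
and the product term multiplies $G$ by $HN$.

Choose a starting window $(H,K)$ with $H\ge\kappa$, and with $K=1$ or $K\ge\kappa$.
\begin{description}
\item[Step 1:] Evaluate $I_{H,K}(\cdot\,;y)$ on the whole grid. List the $\kappa^6$ points with the largest values, or all points if there are fewer.
\item[Step 2:] Move to the next window. This is $(\min(2H,M),1)$ if $H<M$, it is $(M,\kappa)$ if the current window is $(M,1)$, and it is $(M,\min(2K,N))$ otherwise. Evaluate the new criterion at those points of the new grid which round to a listed point, and keep the $\kappa^6$ best. Repeat until the window is $(M,N)$.
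\item[Step 3:] Let $\tilde\xi$ maximise $|\hat y|$ on the final list, and put $\tilde A-i\tilde B=2\hat y(\tilde\xi)$.
\item[Step 4:] From these values, make $\lceil\log_2(MN)\rceil+1$ Gauss--Newton iterations for the residual sum of squares.
\end{description}

\subsection{Consistency and Asymptotic Distribution}

The starting window must be long enough for the available energy:
\begin{equation}\label{cond}
E\gg\ell\,\sqrt{\frac{MN}{HK}}.
\end{equation}

\begin{theorem}\label{thm:one}
Let $p=1$, and let Assumptions \ref{A1} and \ref{A2} and condition \eqref{cond} hold. For every sufficiently large fixed $\kappa$, Steps 1--4 give a consistent and efficient estimator in $O(MNHK+(G+MN)\ell)$ operations.
\end{theorem}
\begin{proof}
This is the case $p=1$ of Theorem \ref{thm:multi}.
\end{proof}

For $(H,K)=(M,N)$, condition \eqref{cond} reads $E\gg\ell$, and the order $\ell$ cannot be lowered. Indeed, for Gaussian errors and uniformly distributed $\xi_1^0$, the mutual information between $\xi_1^0$ and the data is $O(E)$. By Fano's inequality, locating $\beta$ and $\delta$ to within $M^{-2}$ and $N^{-2}$ requires information of order $\ell$.

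\subsection{Comparison with the Row--Column Estimators}

Let $Y_n$ be the $n$th column of the data. Let $P(\alpha,\beta)$ be the orthogonal projection onto the span of the vectors $\cos(\alpha m+\beta m^2)$ and $\sin(\alpha m+\beta m^2)$, $1\le m\le M$. The estimator $(\check\alpha,\check\beta)$ of \cite{GKM} maximises $\sum_nY_n^\top P(\alpha,\beta)Y_n$ over a set with the true value in its interior. Put $\check u=(M(\check\alpha-\alpha_1^0),M^2(\check\beta-\beta_1^0))^\top$.

\begin{theorem}\label{thm:rc}
Consider the separable model with $p=1$, $c_1\ne0$, i.i.d.\ $\mathcal N(0,\sigma^2)$ errors and $(\alpha_1^0,\beta_1^0)\notin\pi\mathbb Q^2$. Let $E\to\infty$ and $N/E\to\lambda\in[0,\infty]$. If $\sqrt E\,\check u$ is bounded in probability, then $\lambda<\infty$ and
\[
\sqrt E\,\check u\xrightarrow{d}\mathcal N\Big(0,\ \Big(1+\frac{4\sigma^2\lambda}{{A_1^0}^2+{B_1^0}^2}\Big)2\sigma^2\Sigma_1\Big).
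\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The same statement holds for the rows. Hence, outside a null set of parameters, the row--column estimators can be efficient only if $E\gg\max(M,N)$.

\subsection{Optimal Number of Grid Points}\label{sec:opt}

The cost in \cite{GKM} is measured by the number of grid points at which a criterion is evaluated. The reduced least squares criterion, the row--column criterion and $I_{H,K}$ are all quadratic forms in the data. We ask how few evaluations suffice when any quadratic forms may be used.

Take the separable model with $p=1$, $c_1\ne0$, $M=N$ and i.i.d.\ $\mathcal N(0,\sigma^2)$ errors, and view $y$ as a vector. In one evaluation, a \emph{quadratic search} chooses a real symmetric matrix $Q$ with $|Q|=1$. Under pure noise, the statistic
\[
Z(Q)=\sigma^{-2}y^\top Qy-\operatorname{tr}Q
\]
has mean $0$ and variance $2$. The search receives $Z(Q)$ if $|Z(Q)|>\ell^2$, and receives $0$ otherwise. Its choices may be random and may depend on earlier answers, and it finally returns an estimate of $\xi_1^0$. The threshold expresses that the search acts only on values that stand out from the noise: among polynomially many forms, noise alone can produce values of order $\ell$.

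Define
\[
\tau(\nu)=\begin{cases}6-4\nu,&0<\nu\le1/2,\\5-4\nu,&1/2<\nu\le1.\end{cases}
\]

\begin{theorem}\label{thm:opt}
Let $E=N^\nu$ with $0<\nu\le1$, and let $\xi_1^0$ be uniform on $[0,2\pi)^4$ and independent of the errors.
\begin{enumerate}
\item[(a)] With a suitable starting window, the search for $\tilde\xi$ in Steps 1--3 can be run as a quadratic search with $O(N^{\tau(\nu)}\ell^{12})$ evaluations. Its output is consistent, and completing Steps 3 and 4 from it gives an efficient estimator.
\item[(b)] For every $\epsilon>0$, a quadratic search with at most $N^{\tau(\nu)-\epsilon}$ evaluations receives only zeros with probability tending to one. In particular, it is not consistent.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Thus, in this range, a search of size $N^3$ has the best exponent only as $\nu$ decreases to $1/2$. Stronger signals need polynomially fewer evaluations, and weaker ones need at least $N^{4-o(1)}$.

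\section{Multiple-Component 2-D Chirp Model}

\subsection{Proposed Sequential Algorithm}

Steps 1 and 2 are run once, exactly as in Section \ref{sec:method}. The remaining steps are as follows.
\begin{description}
\item[Step 3$'$:] Put $y_0=y$. For $j=1,\dots,p$, let $\tilde\xi_j$ maximise $|\hat y_{j-1}|$ on the final list, and put
\[
\tilde A_j-i\tilde B_j=2\hat y_{j-1}(\tilde\xi_j),\qquad y_j=y_{j-1}-\tilde A_j\cos\phi_{\tilde\xi_j}-\tilde B_j\sin\phi_{\tilde\xi_j}.
\]
\item[Step 4$'$:] Make $\lceil\log_2(MN)\rceil+1$ Gauss--Newton iterations jointly in the parameters of all $p$ components.
\end{description}
Because the final fit is joint, we need the correlations between components to tend to zero, but at no particular rate. This is why no conjecture on exponential sums is required.

\subsection{Consistency}

\begin{theorem}\label{thm:cons}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{cond} hold. For each $r>0$ there is $\kappa_0$, depending only on $r$, $p$ and the $c_k$, such that for $\kappa\ge\kappa_0$ the normalised error after Step 3$'$ satisfies $\Pb(|\tilde u|\le r)\to1$. Here $\kappa$ may vary with $M$ and $N$.
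\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Asymptotic Distribution}

\begin{theorem}\label{thm:multi}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{cond} hold. There is $\kappa_0$, depending only on $p$ and the $c_k$, such that for $\kappa\ge\kappa_0$ the estimator of Step 4$'$ is efficient, that is, it satisfies \eqref{eff}. The number of operations is
\[
O\big(MNHK+\kappa^{10}(G+MN)\ell\big).
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

If no bound for $\kappa_0$ is available, any sequence $\kappa\to\infty$ may be used. The costs below are for fixed $\kappa\ge\kappa_0$; otherwise they are multiplied by an arbitrarily slowly growing factor.

\subsection{Computational Cost}

Call $a\in(0,1]$ \emph{attainable} if an $n\times\lceil n^a\rceil$ matrix can be multiplied by an $\lceil n^a\rceil\times n$ matrix in $O(n^{2+\epsilon})$ operations for every $\epsilon>0$. The exponent of a matrix product is unchanged when its three dimensions are permuted \cite{LR}. Vassilevska Williams et al.\ \cite{VXXZ} proved that $a=0.321$ is attainable.

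\begin{theorem}\label{thm:cost}
Under Assumptions \ref{A1} and \ref{A2}, an efficient estimator can be computed
\begin{enumerate}
\item[(a)] in $O(MN)$ operations, if $E\gg\ell^{3/2}\sqrt{MN}$, and in particular at fixed amplitude;
\item[(b)] in $O(MN\ell^7)$ operations, if $E\gg\sqrt{MN}$;
\item[(c)] by a randomised algorithm with $O(N^{2+\epsilon})$ expected operations, for any $\epsilon>0$, if the model is separable, $M=N$, $a$ is attainable and $E\gg\ell N^{1-a/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Since $\max(M,N)\ge\sqrt{MN}$, part (b) covers every energy at which the row--column estimators can be efficient. Part (c) covers $E\ge N^{0.92}$. The value $a=0.465$ from the recent preprint \cite{OA} would extend it to $E\ge N^{0.884}$.

\section{Concluding Remarks}

The limit law of \cite{GKM} can be reached in linear time, for a larger model and for much weaker signals. For square images and energies up to $N$, where the row--column estimators lose efficiency, the proposed search has the best possible exponent among quadratic searches.

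The results have some limits. They concern convergence in probability and in distribution, with both dimensions growing, and we do not address almost sure convergence. Theorem \ref{thm:opt}(b) concerns quadratic searches in the separable model and is not a lower bound for arbitrary algorithms. We have not optimised the constants or run numerical experiments, and the matrix multiplication methods behind Theorem \ref{thm:cost}(c) are of theoretical interest only.

\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Extend $f$ by zero. If $H<M$, give weight $1/M$ to each of the $M+H-1$ intervals of $H$ integers that meet $[1,M]$. If $H=M$, give weight $1$ to $[1,M]$ alone. Do the same in the second coordinate, and give a rectangle $B$ the product weight $\lambda_B$. Counting the rectangles that contain one or two given points shows that
\begin{equation}\label{boxes}
I(\xi;f)=\sum_B\lambda_B|f_B|^2,\qquad\hat f(\xi)=\sum_B\lambda_Bf_B,\qquad f_B=\frac1{HK}\sum_{t\in B}f(t)e^{-i\phi_\xi(t)}.
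\end{equation}
Since $\sum\lambda_B\le4$, the first two claims follow. Cumulative sums give all the $f_B$ in $O(MN)$ operations. In \eqref{Idef}, the weights sum to at most $MNHK$, and in each term of non-zero weight the integer multiplying $\xi_j$ is at most $2R_j$ in modulus. This gives the Lipschitz bound.
\end{proof}

For Lemma \ref{lem:inv} we need two elementary facts. The second is Vinogradov's lemma; compare \cite[Lemma 3.2]{GT}.

\begin{lemma}\label{lem:elem}
(a) Let $|f|\le1$ on an interval $J$ of at most $L$ integers, and suppose that $|f(m+q)-e^{ix}f(m)|\le b/L$ whenever $m,m+q\in J$. Then $4\|x\|\,|\sum_Jf|\le b+2q$.

(b) Let $0<\epsilon\le\eta/8$ and $\eta\le1$. If $\|hx\|\le\epsilon$ for at least $\eta H$ integers $h\in[1,H]$, then $\|qx\|\le16\epsilon/(\eta^2H)$ for some integer $1\le q\le1/\eta$.
\end{lemma}
\begin{proof}
(a) Apart from at most $2q$ boundary terms, $(1-e^{ix})\sum_Jf$ is the sum of the differences $f(m+q)-e^{ix}f(m)$. Also $|1-e^{ix}|\ge4\|x\|$.

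(b) Among the given integers and $0$, some two differ by $q\le1/\eta$. Then $d=\|qx\|\le2\epsilon$, and we may assume $d>0$. On each residue class modulo $q$ in $[1,H]$, the points $hx/2\pi$ lift to a real progression with step $\pm d$ and span at most $dH/q$. It comes within $\epsilon$ of at most $dH/q+2$ integers, and of each at most $2\epsilon/d+1\le4\epsilon/d$ times. Summing over the classes gives $\eta H\le4\epsilon H+8\epsilon q/d$, so $d\le16\epsilon q/(\eta H)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
The constants $c,C>0$ depend only on $\eta$. Note that $I(\xi;1)$ is even in $\xi$.

First let $K=1$. Grouping \eqref{Idef} by the lag $h=m-m'$ gives
\[
\eta\le\frac1H+\frac2H\sum_{h=1}^{H-1}\Big|\frac1M\sum_{m=1}^{M-h}e^{2i\beta hm}\Big|\,\Big|\frac1N\sum_{n=1}^Ne^{i\mu hn}\Big|.
\]
If $H\ge2/\eta$, at least $\eta H/8$ summands are at least $\eta/8$. Summing the geometric series gives $\|2\beta h\|\le C/M$ and $\|\mu h\|\le C/N$ for these $h$. By Lemma \ref{lem:elem}(b), after taking a common multiple, there is $q\le C$ with
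\[
\|q\beta\|\le C/(HM),\qquad\|q\mu\|\le C/(HN).
\]
By \eqref{boxes}, there are a column $n$ and an interval $J\subset[1,M]$ of length at most $H$ with $|\sum_{m\in J}e^{i\phi_\xi(m,n)}|\ge cH$. On this interval
\[
\|\phi_\xi(m+q,n)-\phi_\xi(m,n)-q\alpha\|=\|q\beta(2m+q)+q\mu n\|\le C/H.
\]
Lemma \ref{lem:elem}(a) gives $\|q\alpha\|\le C/H$.

Now let $K>1$, so that $H=M$. Put $z(n)=M^{-1}\sum_me^{i(\alpha m+\beta m^2+\mu mn)}$. The row sums of $w'$ are at most $K$, so
\[
\eta\le I_{M,K}(\xi;1)\le N^{-1}\sum_n|z(n)|^2=I_{M,1}(\xi;1).
\]
The first case gives a suitable $q$ for $\alpha$, $\beta$ and $\mu$. In particular, $|z(n+q)-z(n)|\le C/N$. Grouping by the lag $k=n-n'$ shows, as before, that
\[
\Big|\sum_{n=1}^{N-k}z(n+k)\overline{z(n)}e^{2i\delta kn}\Big|\ge cN
\]
for at least $cK$ integers $k\in[1,K]$. For these $k$, Lemma \ref{lem:elem}(a) gives $\|2q\delta k\|\le C/N$. Lemma \ref{lem:elem}(b) then gives a multiple $q'\le C$ of $q$ with $\|q'\delta\|\le C/(KN)$.

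Finally, put $f(n)=z(n)e^{i(\gamma n+\delta n^2)}$. By \eqref{boxes}, the sum of $f$ over some interval of length at most $K$ has modulus at least $cK$. Also $|f(n+q')-e^{iq'\gamma}f(n)|\le C/K$. Hence $\|q'\gamma\|\le C/K$, and $q'$ serves for all coordinates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:orth}]
We apply Lemma \ref{lem:inv} to $|S(\xi)|^2=I_{M,N}(\xi;1)$.

(a) If both moduli stay above a positive constant along a sequence, there are bounded positive integers $q,q'$ with $\|qq'\zeta_j\|\to0$ for all $j$. This is impossible for a coordinate outside $\pi\mathbb Q$. Taking $\xi=0$ gives $S(\zeta)\to0$.

(b) Part (a), applied to images of size $\lfloor x_1M\rfloor\times\lfloor x_2N\rfloor$, proves the claim for indicators of rectangles. Approximate $h$ uniformly by step functions.

(c) Take any sequence with $|S(\xi)|\to1$. Along a subsequence, $\xi_j=a_j+v_j/R_j$ modulo $2\pi$, where $a$ is fixed with coordinates in $\pi\mathbb Q$ and $v\to v^*$. The array $e^{i\phi_a}$ is periodic. Riemann summation on its residue classes shows that $S(\xi)$ tends to the mean of $e^{i\phi_a}$ multiplied by $\Ex e^{ig^\top v^*}$. Both factors must have modulus one. So $e^{i\phi_a}$ is constant, and equals its value $1$ at the origin, and $v^*=0$. The claim follows by contradiction.
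\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
If $X'$ is an independent copy of $X$, then $F_j(X)=\Ex[F_j(X-X')\mid X]$. By Jensen's inequality we may replace $X(t)$ by $\varepsilon_t|X(t)-X'(t)|$, with independent random signs $\varepsilon_t$. Condition on the moduli. The conditional $L^2$ norms of all the $F_j$ are at most one random variable $D$ with $\Ex D^2\le C\sigma^{2d}|b|^2$. Bonami's inequality \cite{Bon} bounds the $L^r$ norm of a degree $d$ polynomial in random signs by $(r-1)^{d/2}$ times its $L^2$ norm, for $r\ge2$. So the conditional mean of the maximum is at most $CJ^{1/r}r^{d/2}D$. Take $r=2+\log J$.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
\emph{The noise.} The grids of all stages together have $(MN)^{O(1)}$ points. We claim that, uniformly over these stages and points,
\begin{equation}\label{unif}
I(\xi;y)=I(\xi;s)+\Delta+o_P(\rho^2),
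\end{equation}
where $\Delta$ depends on the stage but not on $\xi$.

The part of $I(\xi;y)$ that is linear in $X$ has coefficients of modulus at most $2|s|_\infty/(MN)$. By Lemma \ref{lem:max}, applied to all stages at once, it is $O_P(\rho^2\sqrt{\ell/E})$. This is $o_P(\rho^2)$, because \eqref{cond} implies $E\gg\ell$. At a stage $(H',K')$, the diagonal of the quadratic part is $\Delta=\sum_tX(t)^2/(MNH'K')$. Its other coefficients are bounded by an array of norm at most $(MNH'K')^{-1/2}$. The product $H'K'$ never decreases, and it at least doubles at all but two steps. Summing the bounds of Lemma \ref{lem:max} over the stages therefore gives $O_P(\ell/\sqrt{MNHK})$, which is $o_P(\rho^2)$ by \eqref{cond}. This proves \eqref{unif}.

\emph{The list.} From now on $C$ depends only on $p$ and the $c_k$. Let $c_*=\min|c_k|$. Lemma \ref{lem:orth}(a) gives $\hat s(\xi_k^0)=\rho(c_k+o(1))$. By Lemma \ref{lem:basic}, at every stage
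\begin{equation}\label{true}
I([\xi_k^0];s)\ge\rho^2\big(c_*^2/4-C/\kappa-o(1)\big)\ge\rho^2c_*^2/5
\end{equation}
once $\kappa$, $M$ and $N$ are large. By \eqref{unif}, the following holds at all stages with probability tending to one: every grid point $\xi$ with $I(\xi;y)\ge I([\xi_k^0];y)$ has $I(\xi;s)\ge\rho^2c_*^2/6$. For such a point, the seminorm property gives an index $j$ with
\[
I(\xi-\xi_j^0;1)\ge\frac{c_*^2}{6\big(\sum_{1\le|i|\le p}|c_i|\big)^2}.
\]
By Lemma \ref{lem:inv}, each active coordinate of $\xi$ then lies in a fixed union of at most $C$ arcs, each at most $C\kappa$ grid spacings long. So there are at most $C\kappa^5\le\kappa^6$ such points. Thus $[\xi_k^0]$ is kept whenever it is evaluated. The grids are nested, so induction over the stages shows that the final list contains $[\xi_k^0]$ for every $k$.

\emph{The selection.} For $U\subset\{1,\dots,p\}$, say that a residual $f$ has type $(U,\epsilon)$ if
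\[
\Big|f-X-\rho\sum_{|k|\in U}c_ke^{i\phi_{\xi_k^0}}\Big|_\infty\le\rho\epsilon.
\]
Suppose this holds with $U$ non-empty, $\epsilon$ small and $1/\kappa\le\epsilon$. For a point $\xi$ of the last grid, let $k=k(\xi)$ maximise $|S(\xi_k^0-\xi)|$ over $|k|\in U$. Lemmas \ref{lem:orth}(a) and \ref{lem:max} give, uniformly in $\xi$,
\begin{equation}\label{sel}
|\hat f(\xi)/\rho-c_kS(\xi_k^0-\xi)|\le\epsilon+o_P(1).
\end{equation}
At the rounded parameter of the strongest remaining component, which is in the list, we have $|\hat f|/\rho\ge\max_{j\in U}|c_j|-C\epsilon-o_P(1)$. Hence, with probability tending to one, the selected point $\tilde\xi$ and $k=k(\tilde\xi)$ satisfy $|S(\xi_k^0-\tilde\xi)|\ge1-C\epsilon$.

Given $\epsilon'>0$, take $\epsilon$ so small that Lemma \ref{lem:orth}(c) puts $\tilde\xi$ within normalised distance $\epsilon'$ of $\xi_k^0+\mathcal A$. Then $|S(\xi_k^0-\tilde\xi)-1|\le C\epsilon'$. By \eqref{sel}, component $|k|$ is estimated with normalised error at most $C(\epsilon+\epsilon')$, and the next residual has type $(U\setminus\{|k|\},C(\epsilon+\epsilon'))$.

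So the tolerance after a selection can be made as small as desired by making the tolerance before it small. The data have type $(\{1,\dots,p\},0)$. Choose the $p$ tolerances backwards from $r/p$, and then choose $\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
\emph{The limit law.} Let $\rho f_u(t)$ be the signal with normalised error $u$. On $|u|\le1$, every derivative of $f_u(t)$ in $u$ is bounded uniformly in $t$, $M$ and $N$. Put
\[
\Gamma_{MN}(u)=\frac1{MN}\sum_t\nabla f_u(t)\nabla f_u(t)^\top,\qquad W(u)=\frac1{\rho MN}\sum_t\nabla f_u(t)X(t).
\]
Lemma \ref{lem:orth}(b) and Assumption \ref{A2} give $\Gamma_{MN}(0)\to\Gamma$. Hence $\Gamma_{MN}(u)^{-1}$ is eventually bounded and Lipschitz on a ball $|u|\le r$, with $r$ and the bounds depending only on $p$ and the $c_k$. The function $W$ and all its derivatives have second moments $O(1/E)$. By Sobolev's inequality, $W$ and its first derivatives are uniformly $O_P(E^{-1/2})$ on the ball.

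Let $v=\Gamma_{MN}(0)^{-1}W(0)$. The coefficients $\nabla f_0(t)$ are bounded, so the Lindeberg theorem gives $\sqrt E\,v\xrightarrow{d}\mathcal N(0,\sigma^2\Gamma^{-1})$.

Gauss--Newton iteration commutes with invertible affine changes of the parameters, so we may analyse it in the coordinate $u$. One iteration maps $u$ to
\[
u^+=u+\Gamma_{MN}(u)^{-1}\Big\{\frac1{MN}\sum_t\nabla f_u(t)\,(f_0(t)-f_u(t))+W(u)\Big\}.
\]
Since $f_0-f_u=-\nabla f_u^\top u+O(|u|^2)$, we obtain, uniformly on the ball,
\begin{equation}\label{GN}
|u^+-v|\le C|u|^2+O_P(E^{-1/2})|u|.
\end{equation}
Decrease $r$ so that $Cr\le1/4$, and take $\kappa_0$ from Theorem \ref{thm:cons}. With probability tending to one, the iteration starts in the ball, $|v|\le r/2$, and $|u^+|\le|v|+|u|/2$ throughout the ball. After $\lceil\log_2(MN)\rceil$ iterations we have $|u|\le2|v|+r/(MN)=O_P(E^{-1/2})$. By \eqref{GN}, the last iteration gives $\hat u=v+O_P(1/E)$, which proves \eqref{eff}.

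\emph{The cost.} By \eqref{Idef}, the first criterion is a trigonometric polynomial in $\xi$ with $O(MNHK)$ terms. Add up its coefficients according to their frequencies modulo the side lengths of the grid. One multidimensional fast Fourier transform then evaluates it on the grid in $O(\kappa^5G\ell)$ operations.

In each of the $O(\ell)$ doubling stages, at most eight new points round to a listed point, so the stage costs $O(\kappa^6MN)$. In the stage from $(M,1)$ to $(M,\kappa)$, compute for each listed point the $N$ sums $\sum_my(m,n)e^{-i(\alpha m+\beta m^2+\mu mn)}$. The criterion becomes a polynomial in $(\gamma,\delta)$ with $O(\kappa N)$ terms, which a transform evaluates at the $O(\kappa^4N)$ required points. This stage costs $O(\kappa^6(MN+\kappa^4N\ell))$. Steps 3$'$ and 4$'$ cost $O(\kappa^6MN+MN\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
Transposing the image if necessary, assume $M\ge N$.

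(a) We use the classical one-step device. Run the algorithm on the first $M_0=\lceil M/\ell\rceil$ rows, with starting window $(\kappa,1)$. Condition \eqref{cond} holds for this smaller image, because $\rho^2\sqrt{M_0N}\gg\ell$. Since $G=O(M_0N)$, the cost is $O(M_0N\ell)=O(MN)$.

The error in the normalisation of the smaller image is $O_P(\sqrt{\ell/E})$. In the normalisation of the full image it is therefore $O_P(\ell^{5/2}E^{-1/2})$. Make one Gauss--Newton iteration on the full image, at cost $O(MN)$. By \eqref{GN}, the new error is $v+O_P(\ell^5/E)=v+o_P(E^{-1/2})$.

(b) Apply Theorem \ref{thm:multi} with the window $(\lceil\ell^2\rceil,1)$.

(c) We sample rows so that the first stage becomes a set of thin matrix products. The use of fast matrix multiplication to find weak correlations follows Valiant \cite{Val}. Let $H=\lceil\sqrt N\rceil$, $K=1$ and $\lambda=H^{a-1}$. Let $b_1,\dots,b_N$ be independent Bernoulli variables with mean $\lambda$, independent of the data. In Step 1 only, replace $I$ by
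\[
\tilde I(\alpha,\beta)=\frac1{\lambda N^2H}\sum_{m\ne m'}b_mw(m-m')\cos\big(\alpha(m-m')+\beta(m^2-m'^2)\big)\sum_ny(m,n)y(m',n).
\]
We check \eqref{unif} for $\tilde I$ by three applications of Lemma \ref{lem:max}.
\begin{itemize}
\item The signal part has mean $I(\xi;s)$ minus a constant. It differs from its mean by a linear form in the variables $b_m/\lambda-1$, with coefficients $O(\rho^2/N)$. This difference is uniformly $O_P(\rho^2\sqrt{\ell/(\lambda N)})=o_P(\rho^2)$.
\item The part linear in $X$ has coefficients $O(\rho/(\lambda N^2))$. It is uniformly $O_P(\rho^2\sqrt\ell/(\lambda\sqrt E))$, and this is $o_P(\rho^2)$ because $\lambda\sqrt E\gg N^{3a/8}$.
\item Given $b$, the coefficients of the part quadratic in $X$ are bounded by $b_mw(m-m')/(\lambda N^2H)$. The squared norm of this array has mean at most $1/(N^2H^a)$. So this part is uniformly $O_P(\ell N^{-1-a/4})=o_P(\rho^2)$.
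\end{itemize}
The later stages satisfy \eqref{cond}, since $E\gg\ell N^{3/4}$. The proofs of Theorems \ref{thm:cons} and \ref{thm:multi} now apply unchanged.

To compute the inner sums, split the rows into $O(N/H)$ strips of height $H$, and the columns into $O(N/H)$ blocks of width $H$. The sampled rows of a strip are paired with at most $3H$ rows. They form an expected $O(1)$ groups of at most $\lceil H^a\rceil$ rows. Hence we need an expected $O(N^2/H^2)$ products of an $\lceil H^a\rceil\times H$ matrix by an $H\times H$ matrix, each costing $O(H^{2+\epsilon})$. Since $G=O(N^2)$, all the remaining work costs $O(N^2\ell)$.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Theorem \ref{thm:rc}]
Use the coordinate $u=(M(\alpha-\alpha_1^0),M^2(\beta-\beta_1^0))^\top$, and put $T(u)=\sum_nY_n^\top P(u)Y_n$. Let $Z(u)$ be the $M\times2$ matrix of cosines and sines, so that $P=Z(Z^\top Z)^{-1}Z^\top$. Lemma \ref{lem:orth}(b) gives $Z(0)^\top Z(0)/M\to\frac12\mathrm{Id}$. Hence every derivative of $P$ is bounded in Frobenius norm on a fixed ball about $0$.

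At $u=0$ we have $\partial_jP=D_j+D_j^\top$, where $D_j=(\mathrm{Id}-P)(\partial_jZ)(Z^\top Z)^{-1}Z^\top$. Row $m$ of $\partial_jZ$ is $(m/M)^j$ times row $m$ of $Z$ rotated through a right angle. So Lemma \ref{lem:orth}(b) gives
\[
|D_j^\top D_k-V_{jk}P|\to0,\qquad V_{jk}=\frac1{j+k+1}-\frac1{(j+1)(k+1)},\qquad j,k=1,2.
\]
Note that $V^{-1}=({A_1^0}^2+{B_1^0}^2)\Sigma_1$ and $|s|^2\sim E({A_1^0}^2+{B_1^0}^2)/2$.

Write $s_n$ and $X_n$ for the columns of $s$ and $X$. Since $P(0)s_n=s_n$,
\[
\partial_jT(0)=2\sum_n\big((\mathrm{Id}-P)X_n\big)^\top D_jPY_n.
\]
Given the vectors $PY_n$, this gradient is centred Gaussian with covariances $4\sigma^2\sum_nY_n^\top D_j^\top D_kY_n$. Put $b^2=|s|^2+2N\sigma^2$. The sum $\sum_n|PY_n|^2$ has mean $b^2$ and variance $O(b^2)$. Therefore
\[
\nabla T(0)/b\xrightarrow{d}\mathcal N(0,4\sigma^2V).
\]

Differentiating $P^2=P$ twice gives $P(\partial_j\partial_kP)P=-D_j^\top D_k-D_k^\top D_j$. So the Hessian of $\sum_ns_n^\top P(u)s_n$ is $-2|s|^2(V+o(1)+O(|u|))$. The remainder $T(u)-\sum_ns_n^\top P(u)s_n-2N\sigma^2$ and all its derivatives are centred, with variances $O(b^2)$. By Sobolev's inequality its Hessian is uniformly $O_P(b)$.

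If $\check u=O_P(E^{-1/2})$, then $\nabla T(\check u)=0$ with probability tending to one. This equation reads
\[
0=\nabla T(0)-2|s|^2(V+o_P(1))\check u+o_P(b).
\]
Thus $|s|^2\check u/b\xrightarrow{d}\mathcal N(0,\sigma^2V^{-1})$. If $\lambda=\infty$, the left side is $O_P(\sqrt{E/N})=o_P(1)$, a contradiction. Otherwise $b^2/|s|^2\to1+4\sigma^2\lambda/({A_1^0}^2+{B_1^0}^2)$, and the stated limit follows.
\end{proof}

The lower bound in Theorem \ref{thm:opt} rests on a fourth moment estimate. Its proof uses divisor counting, as in Bourgain's estimates for quadratic exponential sums \cite{Bou}.

\begin{lemma}\label{lem:four}
Fix a sign. For $j=(m,m')\in\{1,\dots,N\}^2$, put $\chi_j(\alpha,\beta)=e^{i\alpha(m\pm m')+i\beta(m^2\pm m'^2)}$, and omit the pairs with $m=m'$ when the sign is minus. If $\alpha,\beta,\gamma,\delta$ are independent and uniform on $[0,2\pi)$, then for all $\epsilon>0$ and all complex coefficients,
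\[
\Ex\Big|\sum_ja_j\chi_j(\alpha,\beta)\Big|^4\le C_\epsilon N^{1+\epsilon}|a|^4,\qquad
\Ex\Big|\sum_{j,k}a_{jk}\chi_j(\alpha,\beta)\chi_k(\gamma,\delta)\Big|^4\le C_\epsilon N^{2+\epsilon}|a|^4.
\]
\end{lemma}
\begin{proof}
Let $F$ be the first sum. Each character occurs for at most two indices $j$, so the constant Fourier coefficient of $|F|^2$ is at most $2|a|^2$. For either sign, the number of pairs of indices contributing to a frequency $(h,h')\ne(0,0)$ of $|F|^2$ is at most the number of solutions in $\{1,\dots,N\}^4$ of
\[
m_1+m_2-m_3-m_4=h,\qquad m_1^2+m_2^2-m_3^2-m_4^2=h'.
\]
These equations imply
\[
2(m_1-m_3)(m_2-m_3)=h^2+2hm_4-h'.
\]
Fix $m_4$. If the right side is non-zero, the divisor bound leaves $O(N^\epsilon)$ choices for the two differences, and the linear equation then determines $m_3$. The right side vanishes for at most one $m_4$, which contributes at most $2N$ solutions. So there are $O(N^{1+\epsilon})$ solutions. Parseval's identity for $|F|^2$ and the Cauchy--Schwarz inequality give the first bound.

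For the second, put $F_j=\sum_ka_{jk}\chi_k(\gamma,\delta)$. Apply the first bound in $(\alpha,\beta)$, then Minkowski's inequality, and then the first bound in $(\gamma,\delta)$. The fourth moment is at most
\[
C_\epsilon N^{1+\epsilon}\,\Ex\Big(\sum_j|F_j|^2\Big)^2\le C_\epsilon N^{1+\epsilon}\Big(\sum_j(\Ex|F_j|^4)^{1/2}\Big)^2\le C_\epsilon^2N^{2+2\epsilon}|a|^4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:level}
In the setting of Theorem \ref{thm:opt}, there is a constant $C_0$ such that, for every $\epsilon>0$ and every real symmetric $Q$ with $|Q|\le1$,
\[
\Pb(|s^\top Qs|>C_0)\le C_\epsilon N^{-\tau(\nu)+\epsilon}.
\]
\end{lemma}
\begin{proof}
Here $\rho^2=N^{\nu-2}$. With $\phi=\phi_{\xi_1^0}$,
\[
s^\top Qs=2\rho^2\,\mathrm{Re}\big(c_1^2F^++|c_1|^2F^-\big),\qquad F^\pm=\sum_{t,t'}Q_{tt'}e^{i(\phi(t)\pm\phi(t'))}.
\]
Write $F^-=F_{00}+F_{10}+F_{01}+F_{11}$, where the first index is $1$ for terms with $m\ne m'$ and the second is $1$ for terms with $n\ne n'$. It suffices to bound $\Pb(\rho^2|F|>1)$ for each of these five sums $F$.

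First, $\rho^2|F_{00}|=\rho^2|\operatorname{tr}Q|\le N^{\nu-1}\le1$.

For $F^+$ and $F_{11}$, Lemma \ref{lem:four} and Markov's inequality bound the probability by $C_\epsilon\rho^8N^{2+\epsilon}=C_\epsilon N^{4\nu-6+\epsilon}$.

The sum $F_{10}$ depends only on $(\alpha,\beta)$. Its coefficients $a_{mm'}=\sum_nQ_{(m,n),(m',n)}$ satisfy $|a|^2\le N$. If $\nu\le1/2$, then $\rho^2|F_{10}|\le\rho^2N|a|\le N^{\nu-1/2}\le1$ everywhere. If $\nu>1/2$, Lemma \ref{lem:four} bounds the probability by $C_\epsilon\rho^8N^{3+\epsilon}=C_\epsilon N^{4\nu-5+\epsilon}$. The same bounds hold for $F_{01}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(a) Assumption \ref{A2} holds almost surely, so we may condition on $\xi_1^0$. Fix a large $\kappa$ and start from the window
\[
\big(\lceil N^{2-2\nu}\ell^6\rceil,\,1\big)\quad\text{if }\nu>1/2,\qquad\big(N,\,\lceil N^{1-2\nu}\ell^6\rceil\big)\quad\text{if }\nu\le1/2.
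\]
Then $\rho^2N\sqrt{HK}\ge\ell^3$, so \eqref{cond} holds. The number of evaluations is $O(G+N+\ell)=O(N^{\tau(\nu)}\ell^{12})$.

Removing the diagonal terms from $I(\xi;y)$ does not change the ranking within a stage. The resulting form has trace zero and Frobenius norm at most $(N^2HK)^{-1/2}$. Submit its normalised matrix and multiply the answer by $\sigma^2$ times its norm; a zero form needs no evaluation. By \eqref{unif} and \eqref{true}, and since $HK\to\infty$, its value at $[\xi_1^0]$ is at least $\rho^2c_*^2/6$ at all stages, with probability tending to one. Any value this large has $Z\ge c\ell^3>\ell^2$ for a constant $c>0$, and so is reported exactly.

Replacing other values by zero does not change the set of points ranked at least as high as $[\xi_1^0]$, or the best candidate. So the proofs of Theorems \ref{thm:cons} and \ref{thm:multi} apply.

(b) We follow the run in which every answer is zero, as in lower bounds for statistical queries \cite{Ke}. Condition on the internal randomness of the search. Let $Q_1,\dots,Q_J$, with $J\le N^{\tau(\nu)-\epsilon}$, be the matrices of that run. They do not depend on $\xi_1^0$ or $X$.

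Since $|Q_j^2|\le1$, Lemma \ref{lem:level} applies to both $Q_j$ and $Q_j^2$. Outside a set of values of $\xi_1^0$ of probability $O(N^{-\epsilon/2})$, we therefore have
\[
|s^\top Q_js|\le C_0,\qquad|Q_js|^2=s^\top Q_j^2s\le C_0\qquad\text{for all }j.
\]
Fix such a value and write
\[
\sigma^2Z(Q_j)=s^\top Q_js+2(Q_js)^\top X+\big(X^\top Q_jX-\sigma^2\operatorname{tr}Q_j\big).
\]
The first term is bounded, and the second is centred Gaussian with bounded variance. The third has the law of $\sigma^2\sum_i\lambda_i(z_i^2-1)$, where the $z_i$ are independent standard normal variables and $\sum_i\lambda_i^2=1$. Its moment generating function is thus bounded on a fixed neighbourhood of zero. Hence $\Pb(|Z(Q_j)|>\ell^2)\le Ce^{-c\ell^2}$.

By a union bound, with probability tending to one no $Z(Q_j)$ exceeds the threshold in modulus. By induction on $j$, the actual search then submits exactly these matrices and receives only zeros. Its output is then that of the all-zero run, which is independent of the uniform vector $\xi_1^0$. Each parameter has at most eight equivalent values modulo $2\pi$, so the output is not consistent.
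\end{proof}

\end{document}
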